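\documentclass{llncs}
\usepackage[letterpaper,margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,times}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HG}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\var}{\mathit{var}}
\newcommand{\GAC}{\mathtt{GAC}}
\newcommand{\DM}{\mathtt{DM}}
\newcommand{\Enum}{\mathtt{Enum}}

\begin{document}

\title{Enumerating CSP Solutions via Tree Projections:\\
Short Proofs of Tractability and Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Greco and Scarcello showed that backtracking with arc consistency on views enumerates the projected solutions of a CSP instance
with polynomial delay, provided that the output variables are \emph{tp-covered}. We give short, self-contained proofs of this
theorem, for every decomposition method, and of a converse. The converse concerns methods whose views keep all locally valid
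assignments, such as treewidth and generalized hypertree width, and output variables that carry domain constraints: a search that
is backtrack-free on every right-hand structure must be tp-covered. For arbitrary views, the finite counterexample behind such a
statement was previously obtained from Rosati's finite controllability theorem. Here it comes from a parity construction and an
extremal argument. The converse as originally stated, which assumes only that the output is correct, is false, and we determine
the exact condition for correctness under the same methods. We also derive the dichotomy for recursively enumerable minor-closed
classes, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, from the Excluded Grid Theorem and a direct reduction.
\end{abstract}

\section{Introduction}

\subsection{Local Consistency and Structural Decompositions}

A constraint satisfaction problem (CSP) asks for a homomorphism from a finite structure $\A$ to a finite structure $\B$. A
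decomposition method attacks it by solving polynomially many subproblems, called \emph{views}. The views are then filtered until
any two agree on their shared variables, a process known as generalized arc consistency ($\GAC$). Suppose that the constraints are
covered by an acyclic hypergraph whose edges lie inside views, that is, by a \emph{tree projection}. Then consistent views can be
glued into a solution~\cite{BFMY83,GoSh84,SS93}. For treewidth~\cite{DKV02} and generalized hypertree width~\cite{CD05}, it is
enough that a core of $\A$ has such a decomposition.

The opposite direction is the difficult one. From the absence of a decomposition one has to produce a \emph{finite} instance that
has consistent views and no solution. Atserias, Bulatov, and Dalmau~\cite{ABD07} did this for treewidth, and Greco and Scarcello
did it for arbitrary views. The latter proof~\cite[Theorem~3.19]{GS17} expresses consistency by inclusion dependencies and obtains
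finiteness from Rosati's finite controllability theorem~\cite{R11}. We know of no proof for arbitrary views that avoids a theorem
of this kind.

\subsection{Enumerating Projected Solutions}

In the enumeration problem we are also given a set $O$ of output variables, and must list the restrictions of the solutions to
$O$. The standard of efficiency is polynomial delay; Bulatov, Dalmau, Grohe, and Marx~\cite{BDGM09} studied it under structural
restrictions.

Greco and Scarcello~\cite{GS10} analyzed the algorithm that assigns the output variables in turn and enforces $\GAC$ between
assignments. (Theorem numbers refer to the 2010 arXiv version, the only version discussed here.) Their main theorem says that the
algorithm is correct and has polynomial delay whenever $(\A,O)$ is \emph{tp-covered} (Theorems~3 and~5). They complement it with a
converse (Theorem~4), and with a dichotomy for arbitrary output variables (Theorem~8). The arguments for the main theorem and its
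converse rest on their characterization of local consistency, which they import as Theorem~2. The dichotomy rests on Grohe's
reduction~\cite{G07}.

\subsection{Contribution}

\paragraph{Output-aware instances:}
\begin{description}
\item[(1)] We prove the main theorem for every decomposition method (Theorem~\ref{thm:main}(a)). Once tp-covering is expressed by
an endomorphism, a single pass down a join tree suffices, and no characterization of local consistency is needed.
\item[(2)] We prove a converse for \emph{plain} methods, which include treewidth and generalized hypertree width. If the output
variables are domain restricted and the search is always backtrack-free, then $(\A,O)$ is tp-covered (Theorem~\ref{thm:main}(b)).
The main simplification lies here: two elementary lemmas replace inclusion dependencies, infinite databases, and finite
controllability. They also reprove the imported characterization (Remark~\ref{rem:lc}).
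\item[(3)] Theorem~4 of~\cite{GS10} is false as stated (Example~\ref{ex:clique}). Item~(2) is one repair. The other is
Theorem~\ref{thm:correct}, which says exactly when the output is always correct under a plain method.
\end{description}

\paragraph{Arbitrary output variables:}
\begin{description}
\item[(1)] The certified enumeration algorithm of~\cite{GS10} is a corollary of the main theorem (Corollary~\ref{cor:cert}).
\item[(2)] Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, we prove the dichotomy for recursively enumerable minor-closed classes without
Grohe's reduction and without a bound on the arity (Theorem~\ref{thm:dich}). Only this proof uses outside theorems, namely the
Excluded Grid Theorem and the hardness of \textsc{Clique}.
\end{description}

\paragraph{Sources of the ideas.}
Gluing along a join tree is classical~\cite{BFMY83}, and fixing values under a consistency test appears in~\cite{CD05}.
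Lemma~\ref{lem:parity} is a form of a result of Beeri et al.~\cite{BFMY83}. Its proof uses Tseitin's parity
constraints~\cite{T68}, which serve similar purposes in~\cite{ABD07,AK21}. Lemma~\ref{lem:split} is essentially a special case of
the existence of weakly acyclic finite covers, due to Otto~\cite{O09} and, with far better size bounds, to B\'ar\'any, Gottlob,
and Otto~\cite{BGO14}. Attaching a label for each unwanted configuration goes back to Hodkinson and Otto~\cite{HO03}, and the idea
of repeatedly unwinding cycles while an edge count drops is taken from Hubi\v{c}ka, Kone\v{c}n\'y, and
Ne\v{s}et\v{r}il~\cite{HKN22}. What we add is a form of this argument that needs only one gadget and one step. In
Theorem~\ref{thm:dich}, the encoding of cliques on a grid is standard~\cite{GSS01,G07}, and the use of the corners as output
variables comes from~\cite{GS10}.

\section{Preliminaries: Structures, Solutions, and Answers}

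All structures are finite, and all arities are positive. The elements of the universe $A\neq\emptyset$ of $\A$ are
\emph{variables}. Each tuple $t\in R^\A$ is a \emph{constraint}, and the set $\var(t)$ of its entries is its \emph{scope}. A map
$f$ defined on the scope \emph{satisfies} the constraint if $f(t)\in R^\B$. We assume that every variable occurs in a constraint,
as we may add unary constraints that allow all values. The hypergraph of the scopes is $\HG_\A$. The \emph{Gaifman graph} of $\A$
joins two distinct variables if they share a scope, and the treewidth of $\A$ is that of this graph.

A \emph{solution}, or homomorphism, is a map $A\to B$ that satisfies all constraints. Its restriction to $O$ is an \emph{answer},
and $\A^\B[O]$ is the set of answers. An algorithm has \emph{polynomial delay} if the time before the first output, between
consecutive outputs, and after the last one is polynomial in the input size.

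An \emph{endomorphism} of $\A$ is a homomorphism $\A\to\A$; it \emph{fixes} $O$ if it maps each variable of $O$ to itself. A
\emph{core} of $\A$ is a minimal substructure into which $\A$ has a homomorphism. A variable $X$ is \emph{domain restricted} if
$\A$ has a unary relation $\mathit{dom}(X)^\A=\{X\}$. Every endomorphism fixes such a variable.

\section{Views, Tree Projections, and Consistency}

A \emph{view} $w$ has a set of variables $\var(w)\subseteq A$ and a set $V_w$ of maps $\var(w)\to B$. It \emph{enforces} a
constraint if $\var(w)$ contains the scope and every map in $V_w$ satisfies the constraint. A family $V=(V_w)_w$ is \emph{legal} if
every constraint is enforced by a view on its scope, called its base view, and every $V_w$ contains the restrictions of all
solutions. A \emph{decomposition method} $\DM$ computes in polynomial time the hypergraph $\V$ of the sets $\var(w)$ from $\A$, and
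a legal family $V$ from $(\A,\B)$.

A partial map from $A$ to $B$ is \emph{locally valid} if, for each constraint, it agrees on the shared variables with some map that
satisfies this constraint. A method is \emph{plain} if each $V_w$ always contains all locally valid maps on $\var(w)$. Besides the
base views, the treewidth method $tw_k$ has a view for each set of at most $k+1$ variables, and the generalized hypertree method
$hw_k$ has one for each union of at most $k$ scopes. Both fill a view with all solutions of the corresponding subproblem, so both
are plain.

A family is \emph{consistent} if its views are nonempty and every map in a view agrees, on the shared variables, with some map in
each other view. The procedure $\GAC$ repeatedly deletes maps that lack such a partner. It runs in polynomial time, and ends with a
family that is either consistent or entirely empty. Clearly,
\begin{equation}\label{eq:survive}
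\text{every consistent family contained in $V$ is contained in $\GAC(V)$.}
\end{equation}

\subsection{Tree Projections and tp-Covering}

Write $\HG\leq\HG'$ if each edge of $\HG$ lies inside an edge of $\HG'$. A \emph{join tree} is a tree whose nodes carry sets of
variables, called \emph{bags}, so that the nodes containing any given variable are connected. A \emph{tree projection} of $\HG$
with respect to $\HG'$ is a join tree whose family of bags $\mathcal{T}$ satisfies $\HG\leq\mathcal{T}\leq\HG'$.

Let $\A^O$ be $\A$ with a fresh unary relation $\{X\}$ for each $X\in O$. In~\cite{GS10}, the pair $(\A,O)$ is \emph{tp-covered}
if the hypergraph of some core of $\A^O$ has a tree projection with respect to $\V$. This is equivalent to the following condition:
\begin{quote}
$(*)$\quad $\A$ has an endomorphism $r$ fixing $O$ such that $r(\HG_\A)=\{r(S):S\in\HG_\A\}$ has a tree projection with respect to
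$\V$.
\end{quote}
Indeed, the endomorphisms of $\A^O$ are those of $\A$ that fix $O$. A homomorphism from $\A^O$ into the given core can therefore
serve as $r$. Conversely, the image of $\A^O$ under $r$ contains a core of $\A^O$, and the hypergraph of that core is
$\leq r(\HG_\A)$. From now on we use only $(*)$.

\subsection{From Consistent Views to Solutions}

Let $V$ be consistent. For a set $S$ inside a view, let $V[S]$ be the set of restrictions to $S$ of the maps in that view. By
consistency it does not depend on the view. Hence each member of $V[S]$ extends to a member of $V[T]$ whenever $S\subseteq T$ and
$T$ lies inside a view. We write $V[X]$ for the set of values that a variable $X$ takes; it is empty if the views are.

\begin{lemma}\label{lem:glue}
Let $V$ be a consistent family that enforces every constraint, and let $(*)$ hold for its hypergraph. Then there is a solution $h$
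with $h(Y)\in V[Y]$ for all $Y\in O$. For any one $X\in O$, the value $h(X)\in V[X]$ can be prescribed.
\end{lemma}

\begin{proof}
Root the join tree given by $(*)$ at a bag $T$ containing $X=r(X)$, and choose a member of $V[T]$ with the prescribed value. (If
nothing is prescribed, start anywhere.) Visit the other bags, parents first. A bag $S$ meets the earlier bags only inside its
parent, so the values already chosen on $S$ extend to a member of $V[S]$. We obtain a map $g$ with $g|_S\in V[S]$ for every bag
$S$.

If $t\in R^\A$, then $r(t)\in R^\A$ is a constraint whose scope lies in a bag. Some view enforces it, so $g(r(t))\in R^\B$. Thus
$h=g\circ r$ is a solution, and it coincides with $g$ on $O$. \qed
\end{proof}

\subsection{From the Absence of Tree Projections to Counterexamples}

This subsection is needed only for the converses. A \emph{complex} is a nonempty family $K$ of subsets of $A$ that is closed under
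subsets. It is \emph{cyclic} if it has no tree projection with respect to itself. As in pebble games~\cite{DKV02,CD05}, a
\emph{strategy} on $K$ with a finite nonempty set of values $D$ is a nonempty set $F$ of maps $f:S\to D$, where $S\in K$, such that
\begin{itemize}
\item $F$ is closed under restriction, and
\item if $S\subseteq T\in K$, each member with domain $S$ extends to a member with domain $T$.
\end{itemize}
For a total map $h:A\to D$, the sets on which $h$ follows the strategy form a complex
\[ F(h)=\{S\in K : h|_S\in F\}. \]

\begin{lemma}\label{lem:parity}
Every cyclic complex $K$ has a strategy $E$ such that $E(g)\neq K$ for every total map $g$.
\end{lemma}

\begin{proof}
Choose a minimal $W\subseteq A$ such that $K[W]=\{S\in K:S\subseteq W\}$ is cyclic. Then $W\neq\emptyset$, and $\{x\}\in K$ for all
$x\in W$. Let $N(x)$ be the set of $y\in W\setminus\{x\}$ with $\{x,y\}\in K$. No $x\in W$ has $N(x)\cup\{x\}\in K$. Otherwise we
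could take a tree projection of $K[W\setminus\{x\}]$ with respect to itself and attach this set as a leaf to a bag containing
$N(x)$, so $K[W]$ would not be cyclic.

Fix $x_0\in W$ and use vectors in $\mathbb{Z}_2^W$ as values. Put a map $g$ with domain $S\in K$ into $E$ if, for all
$x,z\in S\cap W$,
\[
g(x)_z=g(z)_x
\qquad\text{and}\qquad
\sum_{y\in N(x)}g(x)_y=\begin{cases}1&\text{if }x=x_0,\\0&\text{otherwise.}\end{cases}
\]
The set $E$ contains the empty map and is closed under restriction. Let us extend $g$ to a new variable $x$ with $S\cup\{x\}\in K$.
If $x\notin W$, any value will do. If $x\in W$, some $y\in N(x)$ lies outside $S$, because $N(x)\cup\{x\}\notin K$. The first
equation prescribes only the coordinates of $g(x)$ in $S$, so coordinate $y$ can be chosen to satisfy the second. Hence $E$ is a
strategy.

If $E(g)=K$, add up the second equation over all $x\in W$. By the first equation the terms on the left cancel in pairs, which gives
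$0=1$. \qed
\end{proof}

\begin{lemma}\label{lem:split}
Every complex $K$ has a strategy $F$ such that, for every total map $h$, the complex $F(h)$ has a tree projection with respect
to~$K$.
\end{lemma}

\begin{proof}
Call $h$ \emph{bad} for $F$ if $F(h)$ has no such tree projection. Let $\mu(F)$ be the maximum of $|F(h)|$ over the bad maps $h$,
or $0$ if there are none. Strategies exist, since a single value can be used everywhere. Choose one, $F$, with $\mu(F)$ least, and
let $D$ be its set of values.

Suppose that the set $U$ of bad maps is nonempty. For each $u\in U$ the complex $F(u)$ is cyclic, so Lemma~\ref{lem:parity} gives a
strategy $E_u$ on $F(u)$, with values $D_u$. We play $E_u$ wherever $F$ agrees with $u$. Precisely, let $F'$ have the values
$D\times\prod_{u\in U}D_u$, and put a map $(f,(g_u)_{u\in U})$ with domain $S\in K$ into $F'$ if
\[
f\in F\quad\text{and}\quad g_u|_{S_u}\in E_u\ \text{ for all }u\in U,\qquad\text{where } S_u=\{x\in S:f(x)=u(x)\}.
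\]
The set $F'$ contains the empty map and is closed under restriction. To extend a member to $T\in K$, first extend $f$ within $F$.
The new agreement set $T_u$ belongs to $F(u)$, since $u|_{T_u}=f|_{T_u}$, and $T_u\cap S=S_u$. So we can extend $g_u|_{S_u}$ to
$T_u$ within $E_u$, and give $g_u$ arbitrary values on the remaining new variables. Hence $F'$ is a strategy.

Now let $h'=(h,(g_u)_{u\in U})$ be bad for $F'$. Since $F'(h')\subseteq F(h)$, the map $h$ is bad for $F$. The condition for $u=h$,
where $S_u=S$, gives
\[ F'(h')\subseteq E_h(g_h)\subsetneq F(h). \]
Thus $\mu(F')<\mu(F)$, a contradiction. \qed
\end{proof}

It remains to turn the strategy into a structure. For a partial map $f$ on $A$, write $\hat f(x)=(x,f(x))$.

\begin{lemma}\label{lem:test}
Let $K$ be a complex containing the scopes of $\A$, and let $F$, with values $D$, be given by Lemma~\ref{lem:split}. Define $\B$ on
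the universe $A\times D$ by
\[ R^\B=\{\hat f(t) : t\in R^\A,\ f\in F \text{ has domain }\var(t)\}. \]
Then $\hat f$ is locally valid for every $f\in F$. Moreover, the first coordinate $e$ of any solution is an endomorphism of $\A$,
and for some power $r$ of $e$ the hypergraph $r(\HG_\A)$ has a tree projection with respect to $K$.
\end{lemma}

\begin{proof}
For local validity, restrict $f$ to the variables it shares with a scope and extend it to that scope within $F$.

Let $\varphi$ be a solution. Its first coordinate $e$ is an endomorphism, because the projection $A\times D\to A$ is a homomorphism
$\B\to\A$. As $A$ is finite, some power $r=e^n$ with $n\geq1$ satisfies $r\circ r=r$. The solution $\varphi\circ e^{n-1}$ has the
form $x\mapsto(r(x),h(x))$. For $t\in R^\A$, the tuple $s=r(t)\in R^\A$ satisfies $r(s)=s$, so this solution sends it to
$\hat h(s)\in R^\B$. By the definition of $R^\B$, this means that $h|_{\var(s)}\in F$. Hence $r(\HG_\A)\subseteq F(h)$, and
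Lemma~\ref{lem:split} applies. \qed
\end{proof}

When $K$ is the closure of $\V$ under subsets, the maps $\hat f$ with domains $\var(w)$ form a consistent family $\hat F$. By local
validity and~\eqref{eq:survive}, it survives $\GAC$ on the views of any plain method.

\begin{remark}\label{rem:lc}
Let $O$ lie inside a view. The characterization imported in~\cite{GS10} amounts to this: $\GAC(V)[O]=\A^\B[O]$ holds for all $\B$
and all legal $V$ if and only if $(*)$ holds with $O$ inside one bag. For sufficiency, start the proof of Lemma~\ref{lem:glue} at
that bag, from any member of $\GAC(V)[O]$. For necessity, take $\B$ from Lemma~\ref{lem:test} and the legal family of all locally
valid maps, or the views of any plain method. Any $\hat f$ with $f\in F$ and domain $O$ survives $\GAC$, so it extends to a
solution. In the proof of Lemma~\ref{lem:test}, $e$ then fixes $O$ and $h|_O=f$. Thus $O\in F(h)$, and the tree projection covers
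$O$ as well.
\end{remark}

\section{Enumeration for Output-Aware Instances}

Let $O=\{X_1,\dots,X_m\}$. The algorithm computes the views $V$ with $\DM$ and calls $\Enum(V;\,)$, shown in Figure~\ref{fig:enum}.
To \emph{pin} $X_i$ to $a_i$ is to delete, from a copy of the views, all maps that give $X_i$ another value. If $m=0$, the
algorithm outputs the empty tuple exactly when $\GAC(V)$ is nonempty.

\begin{figure}[t]
\centering
\fbox{\begin{tabular}{l}
\textbf{Procedure} $\Enum(V;\,a_1,\dots,a_{i-1})$\\
1.\quad $V:=\GAC(V)$;\\
2.\quad \textbf{for each} $a_i\in V[X_i]$ \textbf{do}\\
3.\quad\qquad \textbf{if} $i=m$ \textbf{then output} $(a_1,\dots,a_m)$\\
4.\quad\qquad \textbf{else} $\Enum(V\text{ with $X_i$ pinned to }a_i;\ a_1,\dots,a_i)$.
\end{tabular}}
\caption{The enumeration procedure of Greco and Scarcello.}\label{fig:enum}
\end{figure}

This is the algorithm $\mathtt{ComputeAllSolutions}$ of~\cite{GS10}. There, redundant domain constraints on $O$ are added before
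the views are built, and a variable is pinned in its unary view only. The added constraints change neither the solutions nor
condition $(*)$ for a given $\V$, and after $\GAC$ the two ways of pinning have the same effect. Throughout, tp-covering refers to
the views on which the procedure runs.

The restrictions of a solution form a consistent family. By legality and~\eqref{eq:survive}, they survive along the branch that
follows this solution. Therefore, on every instance,
\begin{equation}\label{eq:complete}
\text{every prefix of an answer is reached, and every answer is output exactly once.}
\end{equation}
A run is \emph{backtrack-free} if, conversely, every tuple $(a_1,\dots,a_i)$ chosen in line~2 extends to a solution. For $m=0$ we
require this of the empty tuple when it is output.

\subsection{Polynomial Delay and Its Converse}

\begin{theorem}\label{thm:main}
Let $\DM$ be a decomposition method, let $\A$ be a structure, and let $O\subseteq A$.
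\begin{enumerate}
\item[(a)] If $(\A,O)$ is tp-covered, then for every $\B$ the algorithm is backtrack-free and enumerates $\A^\B[O]$ with polynomial
delay. The polynomial depends only on $\DM$.
\item[(b)] Suppose that $\DM$ is plain and the variables in $O$ are domain restricted. If the algorithm is backtrack-free for every
$\B$, then $(\A,O)$ is tp-covered.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) When $a_i$ is chosen in line~2, the family $V$ is consistent and $V[X_j]=\{a_j\}$ for all $j<i$. The base views have only
shrunk, so they still enforce the constraints. Lemma~\ref{lem:glue} gives a solution with $X_i\mapsto a_i$, and this solution
necessarily has $X_j\mapsto a_j$ for $j<i$. The same lemma settles the case $m=0$. So the run is backtrack-free, and
by~\eqref{eq:complete} it outputs exactly the answers.

The recursion has depth at most $m$, and every call except possibly the first leads to an output. Hence at most $m+1$ runs of
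$\GAC$, each on a subfamily of the initial views, take place before the next output or termination.

(b) Take $\B$ from Lemma~\ref{lem:test}, with $K$ the closure of $\V$ under subsets. The family $\hat F$ survives the first run of
$\GAC$. So the algorithm chooses a value for $X_1$, or outputs the empty tuple if $m=0$. As it is backtrack-free, a solution
exists. Lemma~\ref{lem:test} now gives an endomorphism $r$ such that $r(\HG_\A)$ has a tree projection with respect to $\V$. It
fixes $O$ because these variables are domain restricted, so $(*)$ holds. \qed
\end{proof}

In particular, suppose that the cores of a class of structures have treewidth at most $k$. Then part~(a) with $tw_k$ gives
polynomial delay for all domain restricted sets $O$. This is the positive half of Theorem~6 in~\cite{GS10}. The negative half, for
recursively enumerable classes of bounded arity and under $\mathrm{FPT}\neq\mathrm{W}[1]$, is Grohe's theorem~\cite{G07} applied
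with $O=\emptyset$.

\subsection{The Exact Condition for Correct Output}

Theorem~4 of~\cite{GS10} asserts, for $tw_k$ and $hw_k$, that $(\A,O)$ is tp-covered as soon as the output is correct for every
$\B$. However,
\begin{equation}\label{eq:full}
\text{if $O=A$, every output is a solution.}
\end{equation}
To see this, note that in line~3 all views are nonempty, all variables but $X_m$ are pinned, and every view containing $X_m$ has a
map with $X_m\mapsto a_m$. So every base view contains the restriction of the output.

\begin{example}\label{ex:clique}
Let $k\geq1$, let $|A|=2k+1$, let $\A$ have the single relation $R^\A=A^2$, and let $O=A$. Only the identity fixes $O$, and a
clique must lie inside one bag of a join tree. The views of $tw_k$ and $hw_k$ have at most $2k$ variables, so $(\A,O)$ is not
tp-covered. Yet the output is always correct, by~\eqref{eq:complete} and~\eqref{eq:full}.

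The run is even backtrack-free. A chosen tuple $(a_1,\dots,a_i)$ satisfies all constraints among $X_1,\dots,X_i$, so it extends to
a solution by repeating $a_i$. Thus Theorem~\ref{thm:main}(b) needs the domain restrictions. If we add them to $\A$, the output
remains correct and the pair is still not tp-covered. Thus correctness cannot replace backtrack-freeness either.
\end{example}

The reason is that a pinned variable behaves as if it belonged to every view. This accounts for the whole discrepancy, which
disappears when $m\leq1$.

\begin{theorem}\label{thm:correct}
Let $\DM$ be plain, let $m\geq1$, and put $P=\{X_1,\dots,X_{m-1}\}$. The algorithm outputs exactly $\A^\B[O]$ for every $\B$ if and
only if $(*)$ holds with $\V^P=\{S\cup P:S\in\V\}$ in place of $\V$.
\end{theorem}

\begin{proof}
Suppose that the condition holds. When a tuple is output, adjoin the pinned values of $P$ to every map in every view. The result is
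a consistent family on $\V^P$ that enforces all constraints, so the tuple is an answer by Lemma~\ref{lem:glue}.
By~\eqref{eq:complete} no answer is missed.

Conversely, apply Lemma~\ref{lem:test} with $K$ the closure of $\V^P$ under subsets. Since $O\in K$, there is a $q\in F$ with
domain $O$. For each view $w$, take the maps $\hat f$ such that $f\in F$ has domain $\var(w)\cup P$ and extends $q|_P$, and
restrict them to $\var(w)$. These restrictions form a consistent family of locally valid maps, in which $X_j$ takes the value
$\hat q(X_j)$ for every $j\leq m$, and no other value if $j<m$. By~\eqref{eq:survive}, this family survives along the branch
$\hat q$, so $\hat q$ is output. By correctness, $\hat q$ extends to a solution. The first coordinate of that solution fixes $O$,
hence so does the endomorphism $r$ given by Lemma~\ref{lem:test}. \qed
\end{proof}

\section{Enumeration for Arbitrary Output Variables}

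To certify the answers, as in~\cite{GS10}, order all variables with those of $O$ first, and run $\Enum$ as if all were output
variables. After position $m$, try only one value in line~2. Stop and report failure if a call other than the first finds its views
empty.

\begin{corollary}\label{cor:cert}
For every decomposition method and every instance, this algorithm outputs, with polynomial delay, solutions whose restrictions to
$O$ are distinct. If it does not fail, these restrictions are all the answers. If it fails, $\HG_\A$ has no tree projection with
respect to $\V$.
\end{corollary}

\begin{proof}
The outputs are solutions by~\eqref{eq:full}. Within $|A|$ calls the algorithm produces an output, fails, or terminates. Without
failure, it reaches every answer by~\eqref{eq:complete} and extends it exactly once. If $\HG_\A$ has a tree projection, then
$(\A,A)$ satisfies $(*)$ with the identity. By Theorem~\ref{thm:main}(a), every chosen tuple then extends to a solution, so no
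failure occurs. \qed
\end{proof}

For the dichotomy we use two published results. First, the Excluded Grid Theorem~\cite{RS86} says that, for each $k$, every graph
of sufficiently large treewidth has the $k\times k$ grid as a minor. Second, deciding whether a graph has a $k$-clique is
$\mathrm{W}[1]$-hard with parameter $k$~\cite{DF99}. Closure under minors is needed only for the Gaifman graphs.

\begin{theorem}\label{thm:dich}
Assume $\mathrm{FPT}\neq\mathrm{W}[1]$. Let $\mathbf{A}$ be a recursively enumerable class of structures whose Gaifman graphs form
a minor-closed class. The following are equivalent:
\begin{enumerate}
\item[(1)] $\mathbf{A}$ has bounded treewidth.
\item[(2)] Some algorithm enumerates $\A^\B[O]$ with polynomial delay for all $\A\in\mathbf{A}$, all $\B$, and all $O\subseteq A$.
\end{enumerate}
\end{theorem}

\begin{proof}
If the treewidth is at most $k$, then $(*)$ holds for $tw_k$ with the identity, and Theorem~\ref{thm:main}(a) gives~(2).

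Suppose that~(2) holds and~(1) fails. By the Excluded Grid Theorem and closure under minors, every square grid is the Gaifman graph
of a member of $\mathbf{A}$. Given a simple graph $G$ and $k\geq2$, find a member $\A$ whose Gaifman graph is the grid on
$A=\{1,\dots,k\}^2$. The time for this search depends only on $k$. Let $O$ consist of the four corners.

Let $B$ be the set of quadruples $(i,j,u,v)$, with $(i,j)\in A$ and $u,v$ vertices of $G$, such that $u=v$ if $i=j$, and $uv$ is an
edge if $i\neq j$. Write $\pi(i,j,u,v)=(i,j)$. Call two quadruples \emph{compatible} if they have the same $u$ whenever they have
the same $i$, and the same $v$ whenever they have the same $j$. Let $R^\B$ consist of the tuples of pairwise compatible quadruples
that $\pi$ maps into $R^\A$. A grid has no triangle, so each scope has at most two variables, and each tuple of $\A$ gives at most
$|B|^2$ tuples of $\B$. Thus $\B$ can be built in time polynomial in the sizes of $\A$ and $G$.

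We claim that $G$ has a $k$-clique if and only if some solution $h$ has $\pi(h(c))=c$ for all $c\in O$. A clique $u_1,\dots,u_k$
gives the solution $h(i,j)=(i,j,u_i,u_j)$.

Conversely, given $h$, the endomorphism $e=\pi\circ h$ fixes the corners and does not increase distances in the grid. The distances
from any point to two opposite corners add up to $2k-2$, so $e$ preserves the distance to each corner. These distances determine
the point, so $e$ is the identity. Adjacent points share a scope and therefore have compatible images. It follows that
$h(i,j)=(i,j,u_i,v_j)$ for some vertices $u_i$ and $v_j$. The diagonal gives $u_i=v_i$, and the other points show that
$u_1,\dots,u_k$ is a clique.

The condition in the claim can be read off the answers, of which there are at most $|B|^4$. By~(2), they can all be listed in time
polynomial in the sizes of $\A$ and $G$. Hence \textsc{Clique} is fixed-parameter tractable, contrary to the assumption. \qed
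\end{proof}

\end{document}
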